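\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate}

\spnewtheorem{definitionrm}[theorem]{Definition}{\bfseries}{\normalfont}
\spnewtheorem{examplebf}[theorem]{Example}{\bfseries}{\normalfont}

\newcommand{\ud}{\triangleq}
\newcommand{\htri}[3]{\{#1\}\,#2\,\{#3\}}
\newcommand{\bdia}[1]{\langle #1|}
\newcommand{\adia}[1]{\langle #1|^{A}}
\newcommand{\blk}[1]{\lceil #1\rceil}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\ent}{\mathrm{in}}
\newcommand{\ext}{\mathrm{out}}
\newcommand{\ck}{\mathtt{c}}
\newcommand{\one}{\mathtt{o}}
\newcommand{\lab}{\mathit{lab}}
\newcommand{\oth}{\mathit{oth}}
\newcommand{\mix}{\mathit{mix}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\Test}{\mathsf{test}}
\DeclareMathOperator{\wlp}{wlp}

\begin{document}
\title{Abstract Kleene Algebra and the Laws of\\ Local and Global Completeness}
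\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
Kleene algebra with tests (KAT) axiomatizes and decides the laws of partial correctness that hold whatever the atomic commands mean. Milanese and Ranzato, having formulated local completeness logic on KAT, asked for an \emph{abstract Kleene algebra} that would do the same for abstract interpretation. We show that, for the usual least fixpoint analysis of loops, the answer depends on whether completeness is assumed locally or globally. We give finitely many quasi-equations that prove every valid Boolean combination of Hoare triples whose assertions may mention the abstraction and the abstract semantics of given uninterpreted programs. This includes every valid implication between local completeness assertions. The theory is PSPACE-complete, and EXPTIME-complete when under-approximation is added. By contrast, it is $\Sigma^1_1$-complete to decide whether global completeness for finitely many uninterpreted programs entails global completeness for another. Hence not even effective infinitary rules can axiomatize this entailment. For test-free programs it has the finite model property and is $\Pi^0_1$-complete. It becomes decidable if each program is analysed by its best correct approximation.
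\end{abstract}

\section{Introduction}

Kleene algebra with tests (KAT)~\cite{Kozen97} isolates the part of program reasoning that does not depend on the meaning of atomic commands. For partial correctness this part is fully understood. An implication between Hoare triples holds in all relational interpretations iff it follows from the finitely many axioms of KAT, and the question is PSPACE-complete~\cite{KS96,CKS96,Kozen00,CK00}. Adding a modal operator~\cite{MOH21} or a top element~\cite{ZAG22} brings incorrectness reasoning into the same setting.

Abstract interpretation~\cite{CC77,CC79} has laws of the same kind, and many of them concern \emph{completeness}. An analysis is complete for a program when it returns exactly the abstraction of the strongest postcondition. This may be required for all preconditions (global completeness~\cite{GRS00}) or for a given one (local completeness~\cite{BGGR21}). Giacobazzi, Logozzo and Ranzato~\cite{GLR15} gave rules that infer global completeness for a program from global completeness for its parts. The local completeness logic LCL of Bruni et al.~\cite{BGGR21} does the same for local completeness, combined with under-approximation. Milanese and Ranzato~\cite{MR22} showed that LCL can be developed within suitable KATs. They closed with the problem of finding an \emph{abstract Kleene algebra} (AKA), which should stand to abstract interpretation as KAT stands to concrete interpretation.

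\paragraph{\textbf{The Problem.}}
To play this role, an AKA must derive all valid inferences about completeness, as KAT does for Hoare triples. We therefore ask: \emph{if an analysis is complete for $t_1,\dots,t_n$, for which other programs must it be complete, whatever the abstract domain and the atomic commands are?} The answer is not confined to programs built from $t_1,\dots,t_n$. For instance, completeness for $r\cdot s$ and for $s\cdot t$ entails completeness for $r\cdot s\cdot t$ (Example~\ref{ex:overlap}).

Earlier results do not settle this question. The logical completeness theorems of~\cite{BGGR21,MR22}, and those for the later logics of Ascari et al.~\cite{ABG23} and Baldan et al.~\cite{BBRR26}, are relative to one model, whose true side conditions a proof may use freely. On the negative side, the complete programs for a fixed nontrivial domain are not computably enumerable~\cite{GLR15}. Carpenter and Giacobazzi~\cite{CG26} extend this to local completeness, and find the two notions at the same level of the arithmetical hierarchy. These results concern Turing complete languages, in which Hoare triples are already undecidable. For uninterpreted programs, we show that local and global completeness behave very differently.

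\paragraph{\textbf{Contributions.}}
We consider domains given by Galois insertions. Atomic commands are analysed by their best correct approximations, and loops by least fixpoints, without widening.
\begin{itemize}
\item \emph{An AKA exists for local reasoning} (Theorem~\ref{thm:aka}). Finitely many quasi-equations prove every valid Boolean combination of Hoare triples whose assertions may mention the abstraction and the abstract semantics of given programs. The theory has the finite model property and is PSPACE-complete, like KAT. With a backward diamond it also expresses LCL triples, and is EXPTIME-complete.
\item \emph{No AKA exists for reasoning from global completeness} (Theorem~\ref{thm:main}). Entailment between global completeness assertions is $\Sigma^1_1$-complete. Hardness holds for one fixed finite set of loop-free premises with a single primitive test. Hence no effective proof system is sound and complete, even if its rules may have infinitely many premises (Corollary~\ref{cor:noproof}).
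\item \emph{Tests account for the analytical complexity} (Theorem~\ref{thm:fmp}). For test-free programs, every invalid entailment has a finite counterexample, and entailment is $\Pi^0_1$-complete.
\item \emph{The undecidability is intensional} (Theorem~\ref{thm:sem}). Suppose that each program is analysed as a whole, by its best correct approximation. Then the entailment holds iff the conclusion is KAT-equal to a regular expression in the premises. This is decidable, and 2EXPSPACE-complete for test-free programs.
\end{itemize}
In~\cite{BGGR21,MR22} a loop is analysed by joining the iterates of its body, which need not give a fixpoint. The $\Pi^0_1$ lower bound holds for that semantics too, even on finite models, and so rules out an effective finitary axiomatization for it. Our other results on the analysis of loops are stated for least fixpoints.

\section{Background on Kleene Algebra with Tests and Abstract Interpretation}

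A KAT is a Kleene algebra $K$ with a Boolean subalgebra $\Test(K)$~\cite{Kozen97}. The \emph{Hoare triple} $\htri{p}{e}{q}$ stands for $pe\le eq$, equivalently $pe\neg q=0$. Thus $p\le q$ is the triple $\htri{p}{1}{q}$. A triple is preserved by decreasing $p$ or increasing $q$, and $\htri{p}{e}{qq'}$ holds iff both $\htri{p}{e}{q}$ and $\htri{p}{e}{q'}$ do. A \emph{bdKAT}~\cite{MOH21,MR22} is a KAT with a backward diamond such that
\[
\text{(bd1)}\quad \bdia{e}p\le q \Leftrightarrow \htri{p}{e}{q},
\qquad\qquad
\text{(bd2)}\quad \bdia{ef}p=\bdia{f}\bdia{e}p .
\]

Let $\Sigma$ and $B$ be finite sets of primitive actions and primitive tests. An \emph{atomic command} is a primitive action or a Boolean expression over $B$. \emph{Programs} are built from atomic commands by $+$, $\cdot$ and $^*$. A program is \emph{test-free} if its only Boolean expressions are $0$ and $1$. A \emph{guarded string} is a sequence $\beta_0a_1\beta_1\cdots a_n\beta_n$ of valuations $\beta_i:B\to\{0,1\}$ and actions $a_i\in\Sigma$. Its \emph{word} is $a_1\cdots a_n$ and its length is $n$. We write $L(t)$ for the usual set of guarded strings of $t$. KAT proves $s\le t$ iff $L(s)\subseteq L(t)$~\cite{KS96}, and this is decidable in PSPACE~\cite{CKS96}.

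An \emph{interpretation} is a set $X$ of states, with a relation for each primitive action and a subset for each primitive test. We write $x\step{t}y$ if some path from $x$ to $y$ has its guarded string in $L(t)$. For $P,F\subseteq X$, the strongest postcondition and weakest liberal precondition are
\[
Pt\ud\{y\mid \exists x\in P.\ x\step{t}y\},\qquad
\wlp(t,F)\ud\{x\mid \{x\}t\subseteq F\}.
\]
The relations on $X$ form a bdKAT with $\bdia{t}P=Pt$. We need the following consequences of known results. A triple is \emph{plain} if its three components are KAT terms.

\begin{proposition}\label{prop:known}
\begin{enumerate}[{\rm (i)}]
\item If a conjunction of plain triples and negated plain triples is satisfiable in a KAT, then it is satisfiable in a finite interpretation. Satisfiability is in PSPACE.
\item The same holds for bdKATs, with EXPTIME in place of PSPACE, if equations $q=\bdia{e}p$ are also allowed.
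\end{enumerate}
\end{proposition}
\begin{proof}
Let $\mathit{all}\ud(\sum_{a\in\Sigma}a)^*$.

(i) The conjunction has the form $r=0\wedge e_1\ne0\wedge\dots\wedge e_k\neq0$. If it holds in a KAT, then KAT proves none of the inequalities $e_i\le \mathit{all}\cdot r\cdot\mathit{all}$. So each $L(e_i)$ contains a string with no segment in $L(r)$. Conversely, given such strings, the disjoint union of the $k$ paths they describe satisfies the conjunction.

(ii) By (bd1), the conjunction has the form $\psi=1\wedge\chi_1\neq0\wedge\dots\wedge\chi_k\ne0$, for test terms with diamonds. After reversing programs, these terms are formulas of propositional dynamic logic (PDL). Every bdKAT validates the axioms of PDL. Indeed, the additivity, test and unfolding laws follow from (bd1) and (bd2)~\cite[Section~2]{MR22}, and loop invariance is the KAT law $qe\le eq\Rightarrow qe^*\le e^*q$. Hence each nonzero test $\chi_i\cdot\neg\bdia{\mathit{all}}\neg\psi$ is a consistent formula. Consistent PDL formulas have finite models, and satisfiability is in EXPTIME~\cite{HKT00}. Given a finite model for each $i$, keep the states from which the satisfying state is reachable, and take the disjoint union.\qed
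\end{proof}

Up to isomorphism, a Galois insertion into $\wp(X)$ is a family $A\subseteq\wp(X)$ that contains $X$ and is closed under arbitrary intersections~\cite{CC79}. We call $A$ a \emph{domain} and its members \emph{closed}. The least closed superset of $P$ is written $A(P)$.

\begin{definitionrm}[Model, Abstract Semantics]
A \emph{model} is an interpretation together with a domain $A$. It is finite if $X$ is. The abstract semantics $t^\sharp:\wp(X)\to A$ is defined as follows, where $a$ is atomic:
\begin{align*}
a^\sharp(P)&\ud A(A(P)a), & (s+t)^\sharp(P)&\ud A(s^\sharp(P)\cup t^\sharp(P)),\\
(s\cdot t)^\sharp(P)&\ud t^\sharp(s^\sharp(P)), &
(t^*)^\sharp(P)&\ud\textstyle\bigcap\{C\in A\mid P\cup t^\sharp(C)\subseteq C\}.
\end{align*}
The domain is \emph{locally complete} for $t$ on $P$ if $t^\sharp(P)=A(Pt)$. It is \emph{globally complete}, or just \emph{complete}, for $t$ if this holds for all $P\subseteq X$.\qed
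\end{definitionrm}

Let $t^\flat$ be the semantics of~\cite{BGGR21,MR22}. It has the same clauses, except that $(t^*)^\flat(P)\ud A(\bigcup_n (t^\flat)^n(A(P)))$; see~\cite{BBRR26} for a comparison. By induction on $t$, the map $t^\sharp$ is monotone, $t^\sharp(P)=t^\sharp(A(P))$, and
\begin{equation}\label{eq:sound}
A(Pt)\subseteq t^\flat(P)\subseteq t^\sharp(P).
\end{equation}
The two semantics agree on loop-free programs. In a finite model they also agree if every loop body has the form $1+t$, because the iterates then increase until they reach the least fixpoint.

\section{Local Completeness in KAT}

\subsection{Abstract Kleene Algebras}

We obtain the abstraction of a strongest postcondition by restricting (bd1) to closed postconditions and dropping (bd2). As observed in~\cite{MR22}, an abstract semantics cannot be attached to KAT elements, since equal programs may be analysed differently. Analysers therefore form a separate sort.

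\begin{definitionrm}[AKA]
An \emph{abstract Kleene algebra} consists of:
\begin{enumerate}[(1)]
\item a KAT $K$, with an operation sending $e\in K$ and a test $p$ to a test $\adia{e}p$;
\item a set $G$ of \emph{analysers}, with operations $+,\cdot,{}^*$, a map $\blk{\cdot}:K\to G$, and an application $g(p)\in\Test(K)$ of analysers to tests.
\end{enumerate}
Writing $A(p)\ud\adia{1}p$, we require:
\begin{align*}
\text{(A1)}\ \ &\htri{p}{e}{\adia{e}p} &
\text{(A2)}\ \ &\htri{p}{e}{\adia{f}q}\Rightarrow\adia{e}p\le\adia{f}q\\
\text{(G1)}\ \ &\blk{e}(p)=\adia{e}A(p) &
\text{(G2)}\ \ &(g+h)(p)=A(g(p)+h(p))\\
\text{(G3)}\ \ &(g\cdot h)(p)=h(g(p)) &
\text{(G4)}\ \ &g^*(p)=A(p+g(g^*(p)))\\
&& \text{(G5)}\ \ &A(p+g(q))\le q\Rightarrow g^*(p)\le q
\end{align*}
A \emph{bdAKA} is an AKA whose KAT is a bdKAT.\qed
\end{definitionrm}

Tests of the form $\adia{f}q$ are called \emph{closed}. By (A1) and (A2),
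\begin{equation}\label{eq:adj}
\adia{e}p\le c\ \Leftrightarrow\ \htri{p}{e}{c}\qquad\text{for every closed }c.
\end{equation}
In particular, $A(p)$ is the least closed test above $p$. Hence $1$ is closed, and so are products of closed tests.

Every model is an AKA. Take $\adia{e}P\ud A(Pe)$, let $G$ consist of the monotone maps from tests to closed tests, and read (G1)--(G3) as definitions. Let $g^*(p)$ be the least fixpoint of $c\mapsto A(p+g(c))$ on closed tests. For (G5), note that if $c\ud A(p+g(q))\le q$, then $A(p+g(c))\le c$, so $g^*(p)\le c\le q$.

The same construction applies to any KAT $K$ with a finite set $M$ of tests that contains $1$ and is closed under products. Here $\adia{e}p$ is the product of all $c\in M$ with $\htri{p}{e}{c}$. We call the resulting AKA $K_M$.

\begin{definitionrm}[Formulas]
\emph{Terms} are built by the AKA operations from primitive actions and primitive tests, which serve as variables. There are no variables of sort $G$. A \emph{formula} is a Boolean combination of Hoare triples of terms. A \emph{bd-formula} may also use the backward diamond.\qed
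\end{definitionrm}

A program $t$ yields an analyser term $t^\sharp$ by replacing each atomic command $a$ with $\blk{a}$. In a model, this term denotes the abstract semantics of $t$. Local completeness is thus the formula $t^\sharp(p)=\adia{t}p$, and precision is compared by $s^\sharp(p)\le t^\sharp(p)$. By~\eqref{eq:sound}, validity of the LCL triple $[p]\,t\,[q]$, defined as in~\cite{MR22} but with $t^\sharp$, is the bd-formula $q\le\bdia{t}p\wedge t^\sharp(p)=A(q)$. Global completeness can be stated as a \emph{conclusion}, by taking a fresh variable for $p$.

\subsection{Annotations}

Each analyser term $g$ has a \emph{flow graph}, with an entry $\ent_g$ and an exit $\ext_g$.
\begin{itemize}
\item The graph of $\blk{e}$ is one edge, labelled $e$, from its entry to its exit.
\item For $g+h$, add a new entry with $1$-edges to $\ent_g,\ent_h$, and a new exit with $1$-edges from $\ext_g,\ext_h$.
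\item For $g\cdot h$, add a $1$-edge from $\ext_g$ to $\ent_h$. The entry is $\ent_g$ and the exit is $\ext_h$.
\item For $g^*$, add one new node, which is both entry and exit, with $1$-edges to $\ent_g$ and from $\ext_g$.
\end{itemize}
The flow graph of a program $t$ is that of $t^\sharp$. Its paths from entry to exit generate exactly $L(t)$. An \emph{annotation} assigns a closed test $c_k$ to each node $k$, so that $\htri{c_k}{e}{c_l}$ holds for every edge $k\step{e}l$. The next lemma is Floyd's method~\cite{Floyd67} for closed assertions.

\begin{lemma}\label{lem:floyd}
Let $g$ be an analyser term and $p$ a test of an AKA. Then $g(p)$ is the least value of $c_\ext$ among the annotations with $p\le c_\ent$.
\end{lemma}
\begin{proof}
By induction on $g$, the test $g(p)$ is closed and depends monotonically on $p$. For the star, monotonicity follows from (G4) and (G5).

Next, every annotation satisfies $g(c_\ent)\le c_\ext$. For $\blk{e}$ this is~\eqref{eq:adj}. For sums and products it follows from the inductive hypothesis and monotonicity. For $g^*$, let $c$ annotate the new node. By induction $g(c)\le c$, so (G5) gives $g^*(c)\le c$.

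It remains to construct an annotation with $p\le c_\ent$ and $c_\ext=g(p)$. For $\blk{e}$, use $A(p)$ and $\blk{e}(p)$. For $g+h$, annotate both parts from $p$, and the new nodes by $A(p)$ and $(g+h)(p)$. For $g\cdot h$, annotate $g$ from $p$ and $h$ from $g(p)$. For $g^*$, put $c\ud g^*(p)$ on the new node and annotate $g$ from $c$. By (G4), $p\le c$ and $g(c)\le c$.\qed
\end{proof}

\subsection{Logical Completeness}

\begin{theorem}[Logical Completeness of AKA]\label{thm:aka}
For every formula $\varphi$, the following are equivalent:
\begin{enumerate}[{\rm (i)}]
\item $\varphi$ follows from the axioms of AKA;
\item $\varphi$ holds in all models;
\item $\varphi$ holds in all finite models.
\end{enumerate}
Deciding these conditions is PSPACE-complete. The same equivalence holds for bd-formulas and bdAKA, where the problem is EXPTIME-complete.
\end{theorem}
\begin{proof}
Only (iii)$\Rightarrow$(i) and the complexity need proof. Passing to $\psi\ud\neg\varphi$, we study satisfiability.

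Working from the inside out, name each subterm $\adia{e}p$, $g(p)$ or $\bdia{e}p$ of $\psi$ by a fresh test variable. This gives a Boolean combination $\psi_0$ of plain triples and a list of \emph{definitions}
\[
c=\adia{e}p,\qquad c=g(p),\qquad q=\bdia{e}p,
\]
in which $e$, $p$ and the edge labels of $g$ are KAT terms. For each definition $c=g(p)$, add a fresh variable for every node of the graph of $g$. Let $c_1,\dots,c_n$ list these node variables and the left sides of the first two kinds of definition. Put $c_I\ud\prod_{i\in I}c_i$ and $M\ud\{c_I\mid I\subseteq\{1,\dots,n\}\}$.

\smallskip\noindent\emph{Step 1: a finite domain suffices.}
This step adapts the finite restriction of a closure operator due to McKinsey and Tarski~\cite{MT44}. Suppose that $\psi$ holds in an AKA over $K$. Give the defined variables their defined values. Give the node variables of $c=g(p)$ an annotation with $p\le c_\ent$ and $c_\ext=c$. All members of $M$ are then closed.

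The definitions still hold in $K_M$. For $c=\adia{e}p$, the least closed postcondition lies in $M$. For $c=g(p)$, every annotation in $K_M$ is an annotation in the original AKA, and the chosen optimal one lies in $M$, so Lemma~\ref{lem:floyd} applies. The third kind of definition and $\psi_0$ depend only on $K$.

\smallskip\noindent\emph{Step 2: polynomially many triples suffice.}
Given any $K$ and any values of the variables, the following procedure checks whether $K_M$ satisfies $\psi_0$ and the definitions. It asks only whether plain triples and the equations $q=\bdia{e}p$ hold. It checks these equations and $\psi_0$ directly. For $c=\adia{e}p$, it computes $I\ud\{i\mid\htri{p}{e}{c_i}\}$ and checks $c=c_I$.

For $c=g(p)$, it starts from $I_\ent\ud\{i\mid p\le c_i\}$, and $I_k\ud\{1,\dots,n\}$ at all other nodes. While there are an edge $k\step{e}l$ and $i\in I_l$ such that $\htri{c_{I_k}}{e}{c_i}$ fails, it removes $i$ from $I_l$. At the end, $(c_{I_k})_k$ is an annotation with $p\le c_{I_\ent}$. If $(c_{J_k})_k$ is another such annotation, then the inclusions $J_k\subseteq I_k$ hold initially. They are preserved, because $J_k\subseteq I_k$ gives $c_{I_k}\le c_{J_k}$, so no $i\in J_l$ is removed. By Lemma~\ref{lem:floyd}, the value of $g(p)$ in $K_M$ is $c_{I_\ext}$. The procedure compares it with $c$.

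\smallskip\noindent\emph{Step 3: transfer.}
With a fixed order of questions, the procedure is deterministic and runs in polynomial time. The \emph{transcript} of a run is the conjunction of the answers it received. If $\psi$ is satisfiable in an AKA (a bdAKA), then by Step~1 some accepting run has a transcript satisfiable in a KAT (a bdKAT). Any such transcript holds in a finite interpretation, by Proposition~\ref{prop:known}. The procedure has the same run there. So this interpretation, with the domain $\{c_I\}_I$, is a finite model of $\psi$.

This proves the equivalence. For the upper bounds, enumerate all sequences of answers and apply Proposition~\ref{prop:known} to each accepting transcript. The lower bounds are inherited from propositional Hoare logic, which is PSPACE-hard~\cite{CK00}, and from PDL, which is EXPTIME-hard~\cite{HKT00}.\qed
\end{proof}

\section{Global Completeness in KAT}

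A global completeness \emph{premise} quantifies over all preconditions, so it is not a formula. The rest of the paper studies such premises.

\subsection{Entailment}

A domain is \emph{semantically complete} for $t$ if $A(A(P)t)=A(Pt)$ for all $P$. This is completeness of the best correct approximation $\blk{t}$, and it depends only on $L(t)$.

\begin{definitionrm}[Entailment]
Let $H$ be a finite set of programs. We write $H\models s$ if every model that is complete for all $h\in H$ is complete for $s$. We write $H\models_{\mathrm{sem}}s$ for the same relation with semantic completeness on both sides.\qed
\end{definitionrm}

The next lemma collects standard facts, cf.~\cite{GRS00,GLR15}.

\begin{lemma}\label{lem:wlp}
In every model:
\begin{enumerate}[{\rm (i)}]
\item $A$ is semantically complete for $t$ iff $\wlp(t,F)\in A$ for all $F\in A$.
\item $A$ is complete for $t$ iff $t^\sharp(\wlp(t,F))\subseteq F$ for all $F\in A$. Equivalently, for each $F\in A$ there is an annotation of $t$ with $\wlp(t,F)\subseteq C_\ent$ and $C_\ext\subseteq F$.
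\item Completeness implies semantic completeness. Both hold for $0$ and $1$, and both are preserved by $+$, $\cdot$ and $^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f$ be monotone with $A(Pt)\subseteq f(P)$ for all $P$. Equality holds for all $P$ iff $f(\wlp(t,F))\subseteq F$ for all $F\in A$: take $P=\wlp(t,F)$ in one direction and $F=A(Pt)$ in the other. The choice $f=\blk{t}$ gives (i). The choice $f=t^\sharp$, with Lemma~\ref{lem:floyd}, gives (ii).

For (iii), note that $A(A(P)t)\subseteq t^\sharp(A(P))=t^\sharp(P)$. The cases $0$ and $1$ are immediate. Sums and products follow from (i), (ii) and the identities $\wlp(s+t,F)=\wlp(s,F)\cap\wlp(t,F)$ and $\wlp(st,F)=\wlp(s,\wlp(t,F))$. For the star, $C\ud\wlp(t^*,F)=\bigcap_n\wlp(t^n,F)$ is closed, and $C\subseteq\wlp(t,C)$. If $A$ is complete for $t$, then $t^\sharp(C)\subseteq C$, so $(t^*)^\sharp(C)\subseteq C\subseteq F$.\qed
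\end{proof}

\begin{examplebf}[Overlapping Programs]\label{ex:overlap}
For all programs $r,s,t$ we have $\{rs,st\}\models rst$. Indeed, by~\eqref{eq:sound},
\[
(rst)^\sharp(P)=t^\sharp(A(Prs))\subseteq t^\sharp(s^\sharp(Pr))=A(Prst).
\]
For distinct primitive actions $r,s,t$, the conclusion is not KAT-equal to any regular expression in the premises.\qed
\end{examplebf}

\subsection{Relationship with Semantic Completeness}\label{sec:sem}

For semantic completeness, Lemma~\ref{lem:wlp}(iii) and KAT already give all the laws. To see this, we use the \emph{string interpretation}. Its states are the guarded strings, a test is evaluated at the first valuation, and an action $a$ leads from $\beta a\sigma$ to $\sigma$. Let $F_0$ be the set of all states other than the strings of length $0$. Then
\begin{equation}\label{eq:string}
\wlp(t,F_0)=X\setminus L(t)\qquad\text{for every program }t.
\end{equation}
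Let $H^*$ be the set of finite products of members of $H$, including the empty product $1$.

\begin{theorem}[Laws of Semantic Completeness]\label{thm:sem}
$H\models_{\mathrm{sem}}s$ iff $s$ is KAT-equal to a program built from $H\cup\{0,1\}$ by $+$, $\cdot$ and $^*$. This is decidable. For test-free programs it is 2EXPSPACE-complete.
\end{theorem}
\begin{proof}
The ``if'' direction is Lemma~\ref{lem:wlp}(iii). For the converse, equip the string interpretation with the domain of all intersections of sets $\wlp(\pi,F_0)$, $\pi\in H^*$. It contains $F_0$ and is semantically complete for $H$. Hence $\wlp(s,F_0)$ is closed. By~\eqref{eq:string}, $L(s)$ is the union of the languages $L(\pi)$ for $\pi$ in $S\ud\{\pi\in H^*\mid L(\pi)\subseteq L(s)\}$.

As in Conway's approximation theory~\cite{Conway71}, $S$ is an effectively regular set of words over $H$. Take a deterministic automaton for $L(s)$, with initial state $q_0$ and transition function $\delta$. The complement of $S$ is accepted by an automaton on pairs $(q,\beta)$. It starts in any $(\delta(q_0,\beta),\beta)$ and accepts when $q$ is not final. On $h$ it may move from $(q,\beta)$ to $(\delta(q,x),\beta')$ whenever a string $\beta x\in L(h)$ ends in $\beta'$. A regular expression for $S$ is the required program, and comparing it with $s$ decides the entailment.

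Without tests, the condition says that the regular expression $s$ has an exact rewriting in terms of the regular expressions $H$. Calvanese et al.~\cite{CDLV02} proved that the existence of such a rewriting is 2EXPSPACE-complete.\qed
\end{proof}

\section{Hardness of Global Completeness}\label{sec:hard}

Completeness for a loop calls for a closed invariant. In the domain just used, the complement of a closed set is a union of languages $L(\pi)$. Invariance under an action $\ck$ says that this union is closed under prefixing by $\ck$. Each prefixed string must then be covered by some product $\pi$, which brings all its other strings into the union. We choose $H$ so that these other strings perform one step of a machine. Encoding computations in the solutions of language inequalities is an idea familiar from Kunc~\cite{Kunc07}. Here we must also control which products are used, and make the premises complete for $t^\sharp$.

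\subsection{Guessing Machines}

A \emph{guessing machine} has a finite tape alphabet $\Gamma$ with a distinguished letter $\one$, and a finite set $Q$ of states. Each state has a \emph{phase} in $\mathbb{Z}_2$. A \emph{configuration} is a word in $\Gamma^*Q\Gamma^*$, and its phase is that of its state. There are finitely many rules, of two kinds:
\begin{itemize}
\item \emph{ordinary} rules $\ell\to r$, with $\ell,r\in\Gamma^*Q\Gamma^*$;
\item \emph{guessing} rules $(q,q')$, each standing for all the rules $q\to\one^nq'$ with $n\ge0$.
\end{itemize}
Every rule changes the phase. A step replaces an occurrence of a left side by the right side. A configuration is \emph{live} if an infinite run starts from it.

\begin{lemma}\label{lem:machine}
There is a guessing machine whose set of live configurations of phase $1$ is $\Sigma^1_1$-hard. There is a machine without guessing rules for which this set is $\Pi^0_1$-hard.
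\end{lemma}
\begin{proof}
Ordinary rules simulate Turing machines, using end markers. Phases are obtained by taking two copies of each state. A universal Turing machine gives the second claim. For the first, recall that the existence of an infinite path in a primitive recursive tree $T\subseteq\mathbb{N}^{<\omega}$ is $\Sigma^1_1$-complete~\cite[Chapter~16]{Rogers67}. Given an index of $T$, the machine repeatedly guesses a number, appends it to a stored sequence, and halts if that sequence is not in $T$.\qed
\end{proof}

\subsection{Encoding a Machine}

Fix a guessing machine. Regard the members of $\Delta\ud\{\ck\}\cup\Gamma\cup Q$ as primitive actions, where $\ck$ is a new letter that serves as a clock. Let $b$ be a primitive test. Let $\lambda$ range over the literals $b,\neg b$, with $\bar\lambda$ the opposite literal. We define programs $g_i$, for $i$ in a finite index set $\cI$:
\begin{align*}
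g_a&\ud a &&\text{for } a\in\Delta,\\
g_\rho&\ud \ell+r &&\text{for each ordinary rule }\rho=(\ell\to r),\\
g_\lambda&\ud\lambda+\bar\lambda\,\one\,\bar\lambda&&\text{for each literal }\lambda,\\
g_{(\rho,\lambda)}&\ud\lambda\,q+\bar\lambda\,q'&&\text{for each guessing rule }\rho=(q,q')\text{ and literal }\lambda.
\end{align*}
If there are no guessing rules, we omit $b$ and the last two lines. Induction on $n$ gives the KAT equality
\begin{equation}\label{eq:guess}
g_\lambda^{\,n}\,g_{(\rho,\lambda)}=\lambda\,q+(\bar\lambda\,\one)^n\,\bar\lambda\,q'.
\end{equation}
So one string is covered by infinitely many incomparable products. This is the only purpose of the test.

Add a new action $z_i$ for each $i\in\cI$, called a \emph{label}, and one more action $z$. The set $H$ of premises consists of the loop-free programs
\[
h_i\ud g_i+z_i\quad(i\in\cI),\qquad
\lab\ud\textstyle\sum_{i\in\cI}z_i,\qquad
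\oth\ud z+\sum_{a\in\Delta}a .
\]
For $u=i_1\cdots i_n\in\cI^*$, put $h_u\ud h_{i_1}\cdots h_{i_n}$, and define $g_u$ and $z_u$ likewise. Let $R\subseteq\cI^*$ be the regular set of words $\ck^kx\,\xi\,y$, where $k\ge0$, $x,y\in\Gamma^*$, and $\xi$ is one of the following:
\begin{enumerate}[({R}1)]
\item a state whose phase is not $k\bmod 2$;
\item an ordinary rule whose left side has phase $k\bmod2$;
\item a word $\lambda^n(\rho,\lambda)$ with $n\geq 0$, where $\rho=(q,q')$ and $q$ has phase $k\bmod 2$.
\end{enumerate}
Let $h_R$ be a regular expression for $R$ with each $i$ replaced by $h_i$, and put
\[
\mix\ud(\lab+\oth)^*\,(\lab\cdot\oth+\oth\cdot\lab)\,(\lab+\oth)^* .
\]
Thus $L(\mix)$ consists of the guarded strings that contain both a label and an action that is not a label. A configuration $w$ of phase $1$ belongs to $R$ by (R1). We associate with it the program
\[
s_w\ud(1+\ck)^*\cdot h_w+h_R+\mix .
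\]

A guarded string is \emph{clean} if all its actions are in $\Delta$. The next two lemmas say that the products indexed by $R$ perform steps, and that the labels exclude all other products.

\begin{lemma}\label{lem:step}
Let $\sigma$ be a guarded string with word $\ck^kv$, where $v$ is a configuration.
\begin{enumerate}[{\rm (i)}]
\item Suppose that $v$ has phase $k\bmod2$ and $\sigma\in L(h_u)$ with $u\in R$. Then there is a step $v\to v'$ such that $L(h_u)$ contains a string with word $\ck^kv'$.
\item For every step $v\to v'$ there is $u\in R$ such that $\sigma\in L(h_u)$, and every clean string of $L(h_u)$ has word $\ck^kv$ or $\ck^kv'$.
\end{enumerate}
\end{lemma}
\begin{proof}
The clean strings of $L(h_u)$ are exactly those of $L(g_u)$. Let $u=\ck^mx\,\xi\,y\in R$. By~\eqref{eq:guess}, in the three cases $g_u$ equals, respectively,
\[
\ck^mx\,q\,y,\qquad \ck^mx\,(\ell+r)\,y,\qquad \ck^mx\,\bigl(\lambda q+(\bar\lambda\one)^n\bar\lambda q'\bigr)\,y .
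\]

(i) Counting the letters $\ck$ gives $m=k$. The phase of $v$ excludes (R1). In (R2) and (R3) it also excludes the second summand. So $\sigma$ comes from the first summand, and the second supplies the required string.

(ii) If the phase of $v$ is not $k\bmod2$, take $u=\ck^kv$. Otherwise use (R2) or (R3) for the given step. In (R3), choose for $\lambda$ the literal that is true in $\sigma$ just before $q$.\qed
\end{proof}

\begin{lemma}\label{lem:police}
Let $\pi\in H^*$, and let $\sigma\in L(\pi)$ be clean. If $L(\pi)\subseteq L(s_w)$, then $\pi=h_u$ for some $u\in R$. If there are no guessing rules, the inclusion is needed only for strings no longer than $\sigma$.
\end{lemma}
\begin{proof}
Since $\sigma$ is clean, $\pi$ has no factor $\lab$. Suppose it has a factor $\oth$. Replace by $z$ the action that this factor contributes to $\sigma$. The result lies in $L(\pi)$, and contains $z$ but no label. There is no such string in $L(s_w)$. Hence $\pi=h_u$ for some $u\in\cI^*$.

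Now $L(\pi)$ contains a string with word $z_u$. All its actions are labels, so it is not in $L(\mix)$ and contains no $\ck$. Since $w\in R$, it lies in $L(h_{u'})$ for some $u'\in R$. Each factor $h_i$ of $h_{u'}$ contributes either $z_i$ or no action, and the latter is possible only when $i$ is a literal. So $u$ arises from $u'$ by deleting literals. The set $R$ is closed under such deletions.

Without guessing rules, every factor of $\pi$ contributes an action to $\sigma$. So the two strings used above are no longer than $\sigma$.\qed
\end{proof}

\subsection{Correctness of the Encoding}

\begin{proposition}\label{prop:live}
If $w$ is live, then $H\models s_w$.
\end{proposition}
\begin{proof}
Let $U$ be the set of $u\in R$ such that every clean string of $L(h_u)$ has a word $\ck^kv$ with $v$ live. Put
\[
Y\ud L(\mix)\cup\textstyle\bigcup_{u\in U}L(h_u).
\]
Since $w\in U$, we have $L(h_w)\subseteq Y\subseteq L(s_w)$. We claim that $\sigma\in Y$ implies $\beta\ck\sigma\in Y$ for every valuation $\beta$. If $\sigma$ contains a label, then $\beta\ck\sigma\in L(\mix)$. Otherwise $\sigma$ is clean, with word $\ck^kv$ and $v$ live. Then apply Lemma~\ref{lem:step}(ii) to $\beta\ck\sigma$ and a live successor of $v$.

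Take a model that is complete for $H$, a closed set $F$, and $P\ud\wlp(s_w,F)$. By Lemma~\ref{lem:wlp}, the model is complete for $\mix$, $h_R$ and all $h_u$, and the set
\[
C\ud\wlp(\mix,F)\cap\textstyle\bigcap_{u\in U}\wlp(h_u,F)
\]
is closed. It consists of the states from which every path with guarded string in $Y$ ends in $F$. The three properties of $Y$ give $C\subseteq\wlp(h_w,F)$, $P\subseteq C$ and $C\ck\subseteq C$. Hence $((1+\ck)^*)^\sharp(P)\subseteq C$ and $h_w^\sharp(C)\subseteq F$. Also $h_R^\sharp(P)\subseteq F$ and $\mix^\sharp(P)\subseteq F$. Thus $s_w^\sharp(P)\subseteq F$, and Lemma~\ref{lem:wlp}(ii) applies.\qed
\end{proof}

For the converse, the domain of Section~\ref{sec:sem} is not enough, since it guarantees only semantic completeness for $H$. We add closed sets that make the analysis exact inside each premise, but cannot serve as the loop invariant.

\begin{proposition}\label{prop:dead}
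If $w$ is not live, then some model is complete for $H$ but not for $s_w$. If there are no guessing rules, this model can be taken finite, and it is then a counterexample for the semantics $t^\flat$ as well.
\end{proposition}
\begin{proof}
\emph{The model.} Extend the string interpretation by one \emph{sentinel} state for each valuation $\beta$, where tests are evaluated by $\beta$. The action $z$ and every label loop at each sentinel. No other transition enters or leaves a sentinel. Put the sentinels in $F_0$, so that~\eqref{eq:string} still holds. The closed sets are:
\begin{enumerate}[(a)]
\item all sets that miss at least one sentinel;
\item all sets $X\setminus\bigcup_{\pi\in\Pi}L(\pi)$ with $\Pi\subseteq H^*$.
\end{enumerate}
This family is closed under intersections and contains $X$ and $F_0$.

\smallskip\noindent\emph{The premises.} Let $h\in H$. The map $\wlp(h,\cdot)$ preserves kind (a), because $h$ has a summand that loops at every sentinel. It preserves kind (b) by~\eqref{eq:string}. Next, $h$ is a sum of products of atomic commands, in which every factor but the last is a literal or a member of $\Delta$. The image of any set under such a factor misses a sentinel, and is therefore closed. It follows that $h^\sharp(C)=A(Ch)$ for every closed $C$. Taking $C=\wlp(h,F)$ with $F$ closed gives $h^\sharp(C)\subseteq F$. So the model is complete for $H$.

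\smallskip\noindent\emph{The conclusion.} Let $P\ud X\setminus L(s_w)$, so that $A(Ps_w)\subseteq F_0$. It suffices to refute
\begin{equation}\label{eq:refute}
((1+\ck)^*\cdot h_w)^\sharp(P)\subseteq F_0 .
\end{equation}
Assume~\eqref{eq:refute}, and put $C\ud((1+\ck)^*)^\sharp(P)$. Then $P\subseteq C$, $C\ck\subseteq C$ and $Ch_w\subseteq F_0$. Since $P$ contains all sentinels, $C$ is of kind (b). Thus $Y\ud X\setminus C$ is a union of languages $L(\pi)$, and
\[
L(h_w)\subseteq Y\subseteq L(s_w),\qquad \sigma\in Y\Rightarrow\beta\ck\sigma\in Y .
\]
We construct a run $w=v_0\to v_1\to\cdots$ such that $Y$ contains a string with word $\ck^kv_k$ for every $k$. This holds for $k=0$. Given $v_k$, the set $Y$ contains a string $\sigma$ with word $\ck^{k+1}v_k$. Choose $\pi\in H^*$ with $\sigma\in L(\pi)\subseteq Y$. By Lemma~\ref{lem:police}, $\pi=h_u$ with $u\in R$. Since $v_k$ has phase $k+1\bmod 2$, Lemma~\ref{lem:step}(i) yields $v_{k+1}$. So $w$ is live, a contradiction.

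\smallskip\noindent\emph{The finite case.} Without guessing rules, the tree of runs from $w$ is finitely branching, hence finite by K\"onig's lemma. Choose $n\ge k+1+|v|$ for all $k$ and all $v$ reachable from $w$ in $k$ steps. Keep only the sentinel and the strings of length at most $n$. This set of states is closed under transitions, so the argument above applies with all languages truncated to length $n$. It uses only strings of length at most $n$, by the choice of $n$ and the last part of Lemma~\ref{lem:police}. In this finite model, $t^\flat$ and $t^\sharp$ agree on $H$ and on $(1+\ck)^*\cdot h_w$. So~\eqref{eq:refute} fails for both semantics.\qed
\end{proof}

\begin{theorem}[Hardness]\label{thm:hard}
\begin{enumerate}[{\rm (i)}]
\item There is a finite set $H$ of loop-free programs, with one primitive test, such that $\{s\mid H\models s\}$ is $\Sigma^1_1$-hard.
\item There is a finite set $H$ of loop-free, test-free programs such that the set of test-free $s$ with $H\models s$ is $\Pi^0_1$-hard. This remains true if only finite models are considered, if $t^\flat$ replaces $t^\sharp$, or both.
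\end{enumerate}
\end{theorem}
\begin{proof}
The set $H$ depends only on the machine, and $w\mapsto s_w$ is computable. Combine Lemma~\ref{lem:machine} with Propositions~\ref{prop:live} and~\ref{prop:dead}. Proposition~\ref{prop:live} also holds for $t^\flat$: the two semantics agree on $H$, and completeness for $s_w^\sharp$ implies completeness for $s_w^\flat$ by~\eqref{eq:sound}.\qed
\end{proof}

\section{Certificates for Global Completeness}

The definition of $H\models s$ quantifies universally over models. We now show that it is equivalent to the \emph{existence} of a countable object, a symbolic annotation of $s$ that works in all models at once.

\subsection{Markings}

By Lemma~\ref{lem:wlp}(ii), completeness for $H$ produces from each closed set a new closed set for each node of a premise. We name the sets obtained by repeating this operation. Let $V$ be the disjoint union of the node sets of the flow graphs of the programs in $H$.

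\begin{definitionrm}[Marking]
A \emph{marking} of an interpretation $X$ is a map $\mu:X\to\wp(V^*)$ such that, for all $h\in H$ and $u\in V^*$:
\begin{enumerate}[({M}1)]
\item if $j\step{e}j'$ is an edge of $h$, $x\step{e}y$ and $j'u\in\mu(y)$, then $ju\in\mu(x)$;
\item if $u\in\mu(x)$, then $\ext_h u\in\mu(x)$;
\item if $\ent_hu\in\mu(x)$, then $u\in\mu(y)$ for some $y$ with $x\step{h}y$.
\end{enumerate}
We write $F_u\ud\{x\mid u\notin\mu(x)\}$.\qed
\end{definitionrm}

\begin{lemma}\label{lem:marking}
\begin{enumerate}[{\rm (i)}]
\item If a model is complete for $H$ and $F$ is closed, then there is a marking with $F_\varepsilon=F$ and all $F_u$ closed.
\item For every marking, the intersections of the sets $F_u$ form a domain that is complete for $H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Conditions (M1)--(M3) say that $F_{ju}\,e\subseteq F_{j'u}$, that $F_{\ext_hu}\subseteq F_u$, and that $\wlp(h,F_u)\subseteq F_{\ent_hu}$. For (i), define the sets $F_{ju}$ from $F_u$ by Lemma~\ref{lem:wlp}(ii), recursively on $|u|$. For (ii), given $F=\bigcap_{u\in U}F_u$, annotate the node $j$ by $\bigcap_{u\in U}F_{ju}$ and apply the same lemma.\qed
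\end{proof}

A \emph{probe} is a finite tree-shaped interpretation, with edges directed away from the root, together with a finite set of \emph{seeds} $(y,u)$. We require that the least map $\mu$ that satisfies (M1), (M2) and $u\in\mu(y)$ for all seeds also satisfies (M3). This $\mu$ is the marking of the probe.

\begin{lemma}\label{lem:probe}
Let $\mu$ be a marking of $X$, let $x\step{e}y$ with $e$ atomic, and let $u\in\mu(y)$. There are a probe $T$ with marking $\mu'$, states $x'\step{e}y'$ of $T$, and a map $f:T\to X$ that preserves transitions and valuations, such that $f(x')=x$, $u\in\mu'(y')$, and $\mu'(\tau)\subseteq\mu(f(\tau))$ for all $\tau\in T$.
\end{lemma}
\begin{proof}
We build $T$ from copies of states of $X$, and $f$ sends each copy to its original. Start with copies $x',y'$ of $x,y$. They are joined by an $e$-edge if $e$ is an action, and equal if $e$ is a test. The first seed is $(y',u)$.

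Each seed $(\tau,jv)$, where $j$ is a node of $h$, is processed once. Consider every ancestor $\tau_0$ of $\tau$, including $\tau$ itself, with $\ent_hv\in\mu(f(\tau_0))$. By (M3), some path from $f(\tau_0)$ has its guarded string in $L(h)$ and ends in a state marked by $v$. Attach a fresh copy of this path that starts at $\tau_0$, and add a seed with word $v$ at its end.

Each seed creates finitely many seeds, all with shorter words, so the construction stops. Every seed $(\tau,v)$ satisfies $v\in\mu(f(\tau))$. By minimality of $\mu'$, we get $\mu'(\tau)\subseteq\mu(f(\tau))$.

It remains to check (M3). Let $\ent_hv\in\mu'(\tau_0)$, and take a derivation of this fact from a seed. Its maximal final segment of (M1)-steps starts from some $jv\in\mu'(\tau)$, where $j$ is a node of $h$ and $\tau_0$ is an ancestor of $\tau$. If this fact is a seed, the required path was attached at $\tau_0$, because $\ent_hv\in\mu(f(\tau_0))$. Otherwise it comes from (M2), so $j=\ext_h$ and $v\in\mu'(\tau)$. The (M1)-steps then trace a path from $\ent_h$ to $\ext_h$, which shows that $\tau_0\step{h}\tau$.\qed
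\end{proof}

\subsection{The Complexity of Entailment}

\begin{definitionrm}[Certificate]
A \emph{certificate} for $(H,s)$ assigns a set $U_k\subseteq V^*$ to each node $k$ of the flow graph of $s$, so that $\varepsilon\in U_\ext$ and, in every probe:
\begin{enumerate}[({C}1)]
\item if $k\step{e}l$ is an edge of $s$, $x\step{e}y$, and $\mu(y)$ meets $U_l$, then $\mu(x)$ meets $U_k$;
\item if $\mu(x)$ meets $U_\ent$, then $\varepsilon\in\mu(y)$ for some $y$ with $x\step{s}y$.\qed
\end{enumerate}
\end{definitionrm}

\begin{proposition}\label{prop:cert}
$H\models s$ iff $(H,s)$ has a certificate.
\end{proposition}
\begin{proof}
In a marked interpretation, put $C_k\ud\bigcap_{u\in U_k}F_u=\{x\mid\mu(x)\cap U_k=\varnothing\}$. Then (C1) says that $C_ke\subseteq C_l$, and (C2) says that $\wlp(s,F_\varepsilon)\subseteq C_\ent$.

$\Leftarrow$) By Lemma~\ref{lem:probe}, conditions (C1) and (C2) pass from probes to all marked interpretations; for (C2), use $e=1$. Given a model complete for $H$ and a closed set $F$, take the marking of Lemma~\ref{lem:marking}(i). Then $(C_k)_k$ is an annotation with $\wlp(s,F)\subseteq C_\ent$ and $C_\ext\subseteq F$. By Lemma~\ref{lem:wlp}(ii), the model is complete for $s$.

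$\Rightarrow$) The disjoint union of all probes, one of each isomorphism type, is a marked interpretation. Its domain from Lemma~\ref{lem:marking}(ii) is complete for $H$, hence for $s$. Take an annotation $(C_k)_k$ for $F_\varepsilon$ as in Lemma~\ref{lem:wlp}(ii), and put $U_k\ud\{u\mid C_k\subseteq F_u\}$. Then $C_k=\bigcap_{u\in U_k}F_u$, so $(U_k)_k$ is a certificate.\qed
\end{proof}

\begin{theorem}[Complexity of Global Completeness]\label{thm:main}
The relation $H\models s$ is $\Sigma^1_1$-complete. This holds already for a fixed finite set $H$ of loop-free programs with one primitive test.
\end{theorem}
\begin{proof}
In a finite tree with finitely many seeds, the relation $u\in\mu(x)$ is uniformly computably enumerable. Hence being a probe is arithmetical, and being a certificate is arithmetical in $(U_k)_k$. Proposition~\ref{prop:cert} gives the upper bound, and Theorem~\ref{thm:hard}(i) the lower bound.\qed
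\end{proof}

Call a proof system \emph{effective} if its judgements are finite strings, which computably encode at least the pairs $(H,s)$, and its rule instances are computably enumerable. An instance consists of a conclusion and an index of a computably enumerable, possibly infinite, set of premises. Proofs are well-founded trees. This allows $\omega$-rules such as the rule (limit) of~\cite{MR22}, applied to computable sequences.

\begin{corollary}\label{cor:noproof}
No effective proof system derives exactly the valid entailments $H\models s$.
\end{corollary}
\begin{proof}
A judgement is derivable iff it belongs to every set closed under the rules. This is a $\Pi^1_1$ condition, and a $\Sigma^1_1$-complete set is not $\Pi^1_1$.\qed
\end{proof}

\subsection{Test-Free Programs}

\begin{theorem}[Finite Model Property]\label{thm:fmp}
Let $H$ and $s$ be test-free. If $H\not\models s$, then some finite model is complete for $H$ but not for $s$. Entailment between test-free programs is $\Pi^0_1$-complete.
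\end{theorem}
\begin{proof}
Call a node of $h\in H$ \emph{silent} if a possibly empty path of $1$-edges leads from it to $\ext_h$. Write $u\sqsubseteq v$ if $v$ arises from $u$ by inserting silent nodes. In a probe, let $\mu^\uparrow(x)$ be the upward closure of $\mu(x)$. By (M1) and (M2), if $j$ is silent and $u\in\mu(x)$, then $ju\in\mu(x)$. Hence:
\begin{itemize}
\item[$(*)$] If $u_0\in\mu(x)$ and $u_0\sqsubseteq jv$, then there is $u\sqsubseteq v$ with $ju\in\mu(x)$, where either $ju=u_0$, or $j$ is silent and $u=u_0$.
\end{itemize}
By $(*)$, conditions (M1) and (M3) pass from $\mu$ to $\mu^\uparrow$. Condition (M2) holds for $\mu^\uparrow$ because $\ext_h$ is silent. So $\mu^\uparrow$ is a marking.

Let $n$ bound the lengths of the seed words of the probe, and let $d(x)$ be the height of the subtree at $x$. We claim that every word of $\mu(x)$ lies above a word of the finite set
\[
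\mu_0(x)\ud\{u\in\mu(x)\mid |u|\le n+d(x)\}.
\]
We use induction on derivations. Seeds and (M2) are immediate. Suppose that (M1) derives $jv\in\mu(x)$ from $j'v\in\mu(y)$ along an edge $j\step{e}j'$. Choose $u_0\in\mu_0(y)$ below $j'v$. By $(*)$, there is $u\sqsubseteq v$ with $j'u\in\mu(y)$, and so $ju\in\mu(x)$.
\begin{itemize}
\item If $e$ is an action, then $|ju|\le|u_0|+1$ and $d(x)>d(y)$. So $ju\in\mu_0(x)$.
\item Otherwise $e=1$ and $x=y$. If $j'u=u_0$, then again $ju\in\mu_0(x)$. If not, then $j'$ is silent and $u_0\sqsubseteq v$. In that case $j$ is silent too, and $u_0\sqsubseteq jv$.
\end{itemize}
This proves the claim. Consequently, a downward closed set meets $\mu^\uparrow(x)$ iff it meets $\mu(x)$, iff it meets $\mu_0(x)$.

Now assume that the entailment holds in all finite models, and enumerate the probes as $T_1,T_2,\dots$. Let $\mathcal{U}_m$ be the set of families $(U_k)_k$ of downward closed sets, with $\varepsilon\in U_\ext$, that satisfy (C1) and (C2) in $T_1,\dots,T_m$. By the claim, (C1) and (C2) in these probes depend on finitely many statements $u\in U_k$. So $\mathcal{U}_m$ is closed in the product topology.

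It is also nonempty. Mark the disjoint union of $T_1,\dots,T_m$ by $\mu^\uparrow$. Lemma~\ref{lem:marking}(ii) gives a finite model that is complete for $H$, hence for $s$. Define $U_k\ud\{u\mid C_k\subseteq F_u\}$ as in Proposition~\ref{prop:cert}. These sets are downward closed, since $u\sqsubseteq v$ implies $F_v\subseteq F_u$. They satisfy (C1) and (C2) for $\mu^\uparrow$. They therefore satisfy them for $\mu$, because $\varepsilon\in\mu^\uparrow(y)$ iff $\varepsilon\in\mu(y)$.

By compactness, the decreasing sets $\mathcal{U}_m$ have a common member. It is a certificate, so $H\models s$. Finally, finite counterexamples can be enumerated and checked, so entailment is in $\Pi^0_1$. Hardness is Theorem~\ref{thm:hard}(ii).\qed
\end{proof}

\section{Conclusion}

For analyses that use least fixpoints, the abstract Kleene algebra envisaged in~\cite{MR22} exists as long as assumptions concern given preconditions. It is then finitely axiomatized and, without the backward diamond, no harder than KAT. Global completeness assumptions admit no such theory, although equivalence of the programs involved is decidable. This gives a logical reason, besides the practical ones of~\cite{BGGR21}, for basing program logics on local completeness.

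We leave the following questions open.
\begin{itemize}
\item The premises used in Section~\ref{sec:hard} contain unguarded choice. Is entailment decidable when all programs are built from conditionals and while loops?
\item Our counterexamples use domains that are not closed under unions. What is the complexity of entailment over disjunctive domains, or over partitions of the state space?
\end{itemize}

\end{document}
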